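\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Critical regret for the Aseev--Kryazhimskii formula\\ in Bolza-type infinite horizon problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bolza-type infinite horizon problems with free right end whose data have locally Lipschitz state derivatives. A process is uniformly overtaking optimal if its regret, that is, its loss against the optimal value on $[0,T]$, tends to zero. Such a process has a co-state arc that is a limit of adjoint arcs along perturbed trajectories, and in general the perturbation cannot be dropped. We find how fast the regret must decay for it to be dropped.

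A scalar Volterra equation, built from the norm of the Cauchy matrix along the process and two bounds on Taylor remainders, defines a positive function $\Theta(T)$. If the regret is $o(\Theta)$ along some sequence of horizons, then the Aseev--Kryazhimskii integral gives a co-state arc whenever it converges. Conversely, if $\Theta\to0$, the formula fails for some problem with the same norms and bounds and with regret at most $\Theta$. The linearization of this problem is a direct sum of copies of the given one. We compute $\Theta$ for polynomial and exponential growth and show that Khlopin's counterexample to the formula lies exactly at the threshold.
\end{abstract}

{\bf 49K15; 34D10; 91B62}

\bigskip

The Pontryagin Maximum Principle (PMP) holds on an infinite horizon \cite{Halkin}, but it comes without a boundary condition at infinity. The most explicit substitute is the Aseev--Kryazhimskii formula, which writes the co-state arc as an improper integral along the optimal trajectory. It goes back to \cite{AC} for linear systems and to \cite{AK,ABK} for nonlinear ones. Its range of validity was extended in \cite{AV,Bel,Kh13,Kh17,Kh23,Kh24}; see the survey \cite{AVs}. These results rest on asymptotic hypotheses, which typically concern all trajectories that start near the optimal one. For example, \cite[Corollary~4.7]{Kh23} requires the gradient of the payoff to have a limit as the horizon grows and the initial state approaches the optimal one.

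Following an idea of Seierstad \cite{Sei}, Khlopin \cite{Kh15} obtained a condition that needs no such hypotheses. Call the loss of a process against the optimal value on $[0,T]$ its \emph{regret} $r(T)$. By \cite[Theorem~2.1]{Kh15}, if $r(\tau_n)\to0$, then some solution of the PMP is a limit point of adjoint arcs that vanish at the times $\tau_n$. These arcs are computed along trajectories with perturbed initial states. For strongly optimal processes, where the regret is zero, the perturbation is not needed \cite[Subsect.~3.1]{Kh15}. In the example of \cite[Subsect.~3.2]{Kh15} the regret tends to zero and the perturbation is needed: the Aseev--Kryazhimskii integral converges absolutely, but it violates the maximum condition.

We ask where the boundary between these two cases lies. \emph{How fast must the regret decay for the unperturbed formula to hold?}

The answer is a positive function $\Theta(T)$. It depends only on the norm of the Cauchy matrix along the process and on two weights that bound Taylor remainders in a tube around it. Regret $o(\Theta)$ along one sequence of horizons is enough (Theorem~\ref{main}). Neighbouring trajectories may leave the tube, and their payoffs may be infinite. For every linearization and every pair of weights with $\Theta\to0$, regret $O(\Theta)$ is not enough (Theorem~\ref{sharp}). The counterexample uses several copies of the linearization, which does not change $\Theta$. In general one copy does not suffice (Remark~\ref{copies}).

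For constant weights and a Cauchy matrix of size $(1+t-s)^{k-1}$, the critical regret is $T^{1-2k}$. The example of \cite{Kh15} has $k=1$, and its regret turns out to be of exact order $1/T$. There is also a consequence in which the regret does not appear. Under the same growth bound, for a bounded running cost discounted by $(1+t)^{-\beta}$ and uniformly smooth data, the integral converges as soon as $\beta>k$. Yet the formula is guaranteed exactly when $\beta>2k$ (Corollary~\ref{hyp} and Example~\ref{ex2}).

The proof of Theorem~\ref{main} combines needle variations, used for this formula in \cite{AV,Bel}, with the backtracking of \cite{Kh15}. We tie the width of the needle to the horizon. Most of the work is in Theorem~\ref{sharp}. Destabilizing a linear system by higher-order terms is a classical subject, from Perron \cite{Perron} to Vinograd and Izobov (see \cite{Izobov}). Here instability is not enough. Every trajectory from a segment of initial states must escape on time, with the loss of only a constant factor in amplitude. To achieve this, we show in Appendix~A that a bounded number of controls can track the reachable set of a linear system at all times at once.

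\section{Problem statement and definitions}

The state space is $\R^m$. Vectors are columns and covectors are rows. We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\cdot|$ for the Frobenius norm of a matrix. The notation $g\asymp h$ means that $g/h$ lies between two positive constants.

As in \cite{Kh15}, we study the problem
\begin{subequations}\label{prob}
\begin{gather}
\text{minimize}\quad l(b)+\int_0^\infty f_0(x,u,t)\,dt\\
\text{subject to}\quad \dot x=f(x,u,t),\quad u\in U(t),\quad x(0)=b\in\cC.
\end{gather}
\end{subequations}
Throughout the paper we assume that
\begin{itemize}
\item $\cC\subset\R^m$ is closed and $l$ is locally Lipschitz;
\item the sets $U(t)$ are closed subsets of a Euclidean space, and the graph of $U$ is Borel;
\item $f$ and $f_0$ are differentiable in $x$, and the maps $f,f_0,f_x,f_{0x}$ are measurable in $t$, continuous in $(x,u)$ and bounded on bounded sets;
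\item $f_x$ and $f_{0x}$ are Lipschitz in $x$ on bounded sets;
\item $\|f\|/(1+\|x\|)$ is bounded when $(u,t)$ ranges over a bounded set.
\end{itemize}

An admissible control is a locally bounded measurable selection $u$ of $U$. Together with $b\in\R^m$, it generates a trajectory $x(b,u;\cdot)$ and the payoffs
\[
J(b,u;T)=\int_0^Tf_0\big(x(b,u;t),u(t),t\big)\,dt .
\]
The pair $(b,u)$ is an admissible process if $b\in\cC$. Fix an admissible process $(b^*,u^*)$ with trajectory $x^*$.

\begin{definition}
The \emph{regret} of $(b^*,u^*)$ at the horizon $T$ is
\[
r(T)=l(b^*)+J(b^*,u^*;T)-\inf_{(b,u)}\big(l(b)+J(b,u;T)\big)\in[0,\infty],
\]
where the infimum is over all admissible processes. The process is \emph{uniformly overtaking optimal} \cite{Carlson} if $r(T)\to0$ as $T\to\infty$.
\end{definition}

Put $a(t)=f_x(x^*(t),u^*(t),t)$ and $a_0(t)=f_{0x}(x^*(t),u^*(t),t)$. Let $A(t,s)$ be the Cauchy matrix of $\dot y=a(t)y$, and set
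\[
K(t,s)=\|A(t,s)\|\quad(t\ge s\ge0),\qquad I(T)=\int_0^Ta_0(t)A(t,0)\,dt .
\]
Then $I(T)$ is the gradient at $\xi=0$ of the function
\[
\Phi_T(\xi)=J(b^*+\xi,u^*;T)-J(b^*,u^*;T).
\]

\section{PMP relations and the critical regret}

Let $H(x,u,\psi,\lambda,t)=\psi f(x,u,t)-\lambda f_0(x,u,t)$. A \emph{solution of the PMP} is a nonzero pair $(\psi,\lambda)$, with $\lambda\ge0$, such that
\begin{subequations}
\begin{align}
-\dot\psi(t)&=\psi(t)a(t)-\lambda a_0(t)\quad\text{a.e.},\label{adj}\\
H\big(x^*(t),u^*(t),\psi(t),\lambda,t\big)&=\sup_{v\in U(t)}H\big(x^*(t),v,\psi(t),\lambda,t\big)\quad\text{a.e.},\label{max}\\
\psi(0)&\in\lambda\,\partial_Ll(b^*)+N_L^{\cC}(b^*).\label{left}
\end{align}
\end{subequations}
Here $\partial_L$ and $N_L^{\cC}$ are the limiting subdifferential and the limiting normal cone \cite{RW}.

For each $T$, the pair
\begin{equation}\label{psiT}
\lambda_T=\frac1{1+\|I(T)\|},\qquad \psi_T(t)=\lambda_T\big(I(t)-I(T)\big)A(0,t)
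\end{equation}
solves \eqref{adj} with $\psi_T(T)=0$ and $\|\psi_T(0)\|+\lambda_T=1$. These pairs are computed along $x^*$ itself. By the normalization, every sequence of them has limit points for uniform convergence on compact intervals. If $I(T)$ has a finite limit as $T\to\infty$, the pairs converge. Up to a positive factor, their limit is given by the Aseev--Kryazhimskii formula
\begin{equation}\label{AK}
\lambda^*=1,\qquad \psi^*(t)=-\int_t^\infty a_0(s)A(s,t)\,ds .
\end{equation}

Next we measure the nonlinearity of the problem near $x^*$. Consider the remainders
\begin{align*}
R(y,t)&=f(x^*(t)+y,u^*(t),t)-f(x^*(t),u^*(t),t)-a(t)y,\\
R_0(y,t)&=f_0(x^*(t)+y,u^*(t),t)-f_0(x^*(t),u^*(t),t)-a_0(t)y .
\end{align*}
Locally bounded measurable functions $\nu,\mu\ge0$ are called \emph{weights} of the process if, for almost all $t$, all $T\ge t$ and all $\|y\|\le1$,
\begin{equation}\label{weights}
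\begin{split}
\|R(y,t)\|&\le\nu(t)\|y\|^2,\\
\lambda_TR_0(y,t)-\psi_T(t)R(y,t)&\le\mu(t)\|y\|^2 .
\end{split}
\end{equation}
Weights always exist. Let $\nu(t)$ and $\nu_0(t)$ be locally bounded measurable bounds for the Lipschitz constants of $f_x(\cdot,u^*(t),t)$ and $f_{0x}(\cdot,u^*(t),t)$ on the unit ball about $x^*(t)$. Then one can take
\begin{equation}\label{mu}
\mu(t)=\nu_0(t)+\nu(t)\sup_{T\ge t}\|\psi_T(t)\| ,
\end{equation}
where the supremum is locally bounded by \eqref{psiT}.

For $\eps>0$, consider the scalar Volterra equation
\begin{equation}\label{vol}
\varrho(t)=\eps K(t,0)+\int_0^tK(t,s)\nu(s)\varrho(s)^2\,ds .
\end{equation}
It has a unique continuous solution $\varrho_\eps$, which is positive and can be continued as long as it stays bounded. By Gronwall's inequality, a continuous nonnegative subsolution never exceeds a continuous nonnegative supersolution. For $0<\theta\le1$, the function $\theta\varrho_\eps$ is a supersolution for the parameter $\theta\eps$. Hence, wherever $\varrho_\eps$ is defined,
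\begin{equation}\label{scale}
\varrho_{\theta\eps}\le\theta\varrho_\eps .
\end{equation}

\begin{definition}
A number $\eps>0$ is \emph{safe up to} $T$ if $\varrho_\eps$ exists on $[0,T]$ and
\[
\max_{[0,T]}\varrho_\eps\le1,\qquad \int_0^T\mu(t)\varrho_\eps(t)^2\,dt\le\eps .
\]
The \emph{critical regret} $\Theta(T)$ is the supremum of all such $\eps$.
\end{definition}

By \eqref{scale}, every $\eps<\Theta(T)$ is safe up to $T$. The function $\Theta$ is nonincreasing, at most $1$, and positive (Proposition~\ref{D}). It depends only on $K,\nu,\mu$.

Our main results are the following two theorems.

\begin{theorem}\label{main}
Let $\tau_n\to\infty$, and suppose that
\[
\frac{\lambda_{\tau_n}\,r(\tau_n)}{\Theta(\tau_n)}\to0 .
\]
Then every limit point of $(\psi_{\tau_n},\lambda_{\tau_n})$ is a solution of the PMP.

In particular, if $\liminf_{T\to\infty}r(T)/\Theta(T)=0$ and $I(T)$ has a finite limit, then \eqref{AK} is a solution of the PMP.
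\end{theorem}

\begin{theorem}\label{sharp}
Let an $m\times m$ matrix function $a$ and functions $\nu,\mu\ge0$ be locally bounded and measurable. Suppose that the corresponding $\Theta(T)$ tends to zero, and let $0<\kappa\le1$. Then there exist a problem \eqref{prob} with fixed initial state and scalar control, and a process in it, such that
\begin{description}
\item[a)] the linearization along the process is the direct sum of $4m^2+m$ copies of $\dot y=a(t)y$, and $\nu,\mu$ are weights, so that $K$ and $\Theta$ are unchanged;
\item[b)] $r(T)\le\kappa\,\Theta(T)$ for all $T$, so that the process is uniformly overtaking optimal;
\item[c)] $a_0\equiv0$, and the pair \eqref{AK} violates the maximum condition \eqref{max}.
\end{description}
\end{theorem}

The proofs are in Sections~\ref{pf1} and~\ref{pf2}, and they run as follows. On the ball of radius $\Theta(T)$, the function $\lambda_T\Phi_T$ exceeds its linear part by at most $\|\xi\|^2/\Theta(T)$. A needle much narrower than $\Theta(T)$ therefore gains what the linearization predicts. If it is also much wider than $\lambda_Tr(T)$, such a gain is impossible. For the converse, we give the control a small first-order gain. We then build a quadratic perturbation of the dynamics under which every deviation of size $\eps$ keeps pace with a solution of \eqref{vol} with a comparable parameter. The gain is lost as soon as that parameter ceases to be safe.

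Together, the theorems describe all sufficient rates. Fix $a,\nu,\mu$. Let $\mathcal P$ be the class of processes, in problems \eqref{prob} of any dimension, that have the same $K$, admit the weights $\nu,\mu$, and have a finite limit of $I(T)$.

\begin{corollary}\label{iff}
Let $\bar r$ be a positive function that tends to zero. The following are equivalent:
\begin{description}
\item[a)] \eqref{AK} is a solution of the PMP for every process in $\mathcal P$ with $r(T)\le\bar r(T)$ for all large $T$;
\item[b)] $\liminf_{T\to\infty}\bar r(T)/\Theta(T)=0$.
\end{description}
Moreover, \eqref{AK} is a solution of the PMP for every uniformly overtaking optimal process in $\mathcal P$ if and only if $\inf\Theta>0$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{main} in both statements. If b) fails, then $\kappa\Theta(T)\le\bar r(T)$ for some $\kappa\in(0,1]$ and all large $T$. Thus $\Theta\to0$, and Theorem~\ref{sharp} refutes a). It also gives necessity in the last statement.
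\end{proof}

\begin{remark}
Theorem~\ref{main} can also prove that the integral in \eqref{AK} converges. Suppose that $r(T)=o(\Theta(T))$, and that the PMP has only one solution up to a factor, with $\lambda>0$. Then all limit points of $(\psi_T,\lambda_T)$ coincide, so $I(T)=-\psi_T(0)/\lambda_T$ has a finite limit.
\end{remark}

\section{Formulae as corollaries of Theorem~\ref{main}}

\subsection{The size of the critical regret}

\begin{proposition}\label{D}
Let $\bar K\ge K$ be continuous, and put
\begin{multline*}
D(T)=\max_{t\le T}\bar K(t,0)
+\max_{t\le T}\int_0^t\frac{\bar K(t,s)\bar K(s,0)^2}{\bar K(t,0)}\,\nu(s)\,ds\\
+\int_0^T\mu(t)\bar K(t,0)^2\,dt .
\end{multline*}
Then $\Theta\ge1/(4D)$. If $m=1$ and $\bar K=K$, then also $\Theta\le3/D$.
\end{proposition}

The growth assumed in the next statement holds for every constant matrix $a$. In that case $\chi$ is the largest real part of an eigenvalue, and $k$ is the largest size of a Jordan block with this real part. By Floquet's theorem, growth of this form also holds for every periodic $a$.

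\begin{proposition}\label{table}
Let $K(t,s)\asymp(1+t-s)^{k-1}e^{\chi(t-s)}$ with an integer $k\ge1$. Let $\nu\asymp1$ and $\mu(t)\asymp e^{-\rho t}$ with $\rho\ge0$. Then, for $T\ge1$,
\[
\Theta(T)\asymp
\begin{cases}
1,&\chi<0,\\
T^{1-2k},&\chi=0,\\
T^{1-k}e^{-\chi T},&0<\chi<\rho,\\
T^{2-2k}e^{-(2\chi-\rho)T},&\chi>0,\ \chi\ge\rho .
\end{cases}
\]
The lower bounds for $\Theta$ need only the upper bounds for $K,\nu,\mu$.
\end{proposition}

Both propositions are proved in Section~\ref{pf3}.

\subsection{Explicit conditions}

We call a function of $(x,u,t)$ \emph{Lipschitz in the tube} if, for $u=u^*(t)$, it is Lipschitz in $x$ on the unit ball about $x^*(t)$, with a constant independent of $t$.

\begin{corollary}\label{rates}
Let $f_x$ be Lipschitz in the tube. In each of the following cases, the integral \eqref{AK} converges absolutely and gives a solution of the PMP.
\begin{description}
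\item[a)] $K(t,s)\le C(1+t-s)^{k-1}$, the map $f_{0x}$ is Lipschitz in the tube, and
\[
\int_0^\infty(1+t)^{k-1}\|a_0(t)\|\,dt<\infty,\qquad\liminf_{T\to\infty}T^{2k-1}r(T)=0 .
\]
\item[b)] $K(t,s)\le C(1+t-s)^{k-1}e^{\chi(t-s)}$ with $0<\chi<\rho$, the map $e^{\rho t}f_{0x}$ is Lipschitz in the tube, and
\[
\|a_0(t)\|\le Ce^{-\rho t},\qquad\liminf_{T\to\infty}T^{k-1}e^{\chi T}r(T)=0 .
\]
\end{description}
\end{corollary}

\begin{proof}
For $T\ge t$ we have $\|\psi_T(t)\|\le\int_t^\infty\|a_0(s)\|K(s,t)\,ds$. This integral is bounded in case a) and is $O(e^{-\rho t})$ in case b). By \eqref{mu}, the weight $\mu$ can be chosen with the same bound. It remains to apply Proposition~\ref{table} and Theorem~\ref{main}.
\end{proof}

For bounded running costs, the discount factor itself estimates the regret.

\begin{corollary}\label{hyp}
Let $f_0=(1+t)^{-\beta}g(x,u,t)$ with $g$ bounded and $\beta>1$, and let $(b^*,u^*)$ minimize the functional in \eqref{prob}. Suppose that $f_x$ and $g_x$ are Lipschitz in the tube, that $g_x$ is bounded along the process, and that $K(t,s)\le C(1+t-s)^{k-1}$. If $\beta>2k$, then \eqref{AK} is a solution of the PMP.
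\end{corollary}

\begin{proof}
Truncation at $T$ changes the payoff of any process by at most $\sup|g|\int_T^\infty(1+t)^{-\beta}dt$. Hence
\begin{equation}\label{tail}
r(T)=O(T^{1-\beta}),
\end{equation}
and Corollary~\ref{rates}\,a) applies.
\end{proof}

\subsection{Examples}

In all three examples $b^*=0$, $u^*\equiv0$ and $l\equiv0$. The computations are in Appendix~B.

\begin{example}\label{ex1}
Let $\varphi(x)=0$ for $x\le0$, $\varphi(x)=x^2/2$ for $0\le x\le1$, and $\varphi(x)=x-1/2$ for $x\ge1$. The problem of \cite[Subsect.~3.2]{Kh15} is
\[
\int_0^\infty e^{-2t}(x^5-5x)\,dt\to\min,\quad\dot x=\varphi(x)+u,\quad u\in[0,1],\quad x(0)\in[-1,2].
\]
Formula \eqref{AK} gives $\psi^*(t)=\frac52e^{-2t}>0$, which violates \eqref{max}. Since $K\equiv1$, Corollary~\ref{rates}\,a) shows that $\liminf Tr(T)>0$. In fact $r(T)\asymp1/T$ for large $T$. So no counterexample with the other hypotheses of Corollary~\ref{rates}\,a) for $k=1$ can have regret of smaller order.
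\end{example}

\begin{example}\label{ex2}
Let $1<\beta\le2k$ and $\omega(z)=z^2/(1+z^2)$. Consider
\[
\int_0^\infty\frac{\omega(z)-\kappa u}{(1+t)^\beta}\,dt\to\min,\qquad z^{(k)}=\omega(z)+u,\quad u\in[0,1],
\]
with the state $x=(z,\dot z,\dots,z^{(k-1)})$ and $x(0)=0$. For small $\kappa>0$, the control $u^*\equiv0$ is optimal. Formula \eqref{AK} gives $\psi^*\equiv0$, which violates \eqref{max} at every time. Thus the bound $\beta>2k$ in Corollary~\ref{hyp} is sharp, even for analytic data in dimension $k$. By \eqref{tail}, the case $\beta=2k$ shows the same for the rate in Corollary~\ref{rates}\,a).
\end{example}

\begin{example}\label{ex3}
Keep the dynamics of Example~\ref{ex1}, fix $x(0)=0$, and take $f_0=e^{-2t}(x^5+2x-u)$. Then $0<r(T)\le Ce^{-2T}$ for $T\ge1$. The process is optimal on no interval $[0,T]$, but Corollary~\ref{rates}\,a) applies. The gradients of $\Phi_T$ are not uniformly bounded near zero, and the limit required in \cite[Corollary~4.7]{Kh23} does not exist.
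\end{example}

\section{Proof of Theorem~\ref{main}}\label{pf1}

\subsection{Step 1: An upper estimate for the payoff}

We claim that
\begin{equation}\label{upper}
\lambda_T\Phi_T(\xi)\le-\psi_T(0)\xi+\frac{\|\xi\|^2}{\Theta(T)}\qquad\text{if }\|\xi\|<\Theta(T).
\end{equation}
Let $0<\|\xi\|<\eps<\Theta(T)$ and $\theta=\|\xi\|/\eps$. The deviation $y(t)=x(b^*+\xi,u^*;t)-x^*(t)$ satisfies
\[
y(t)=A(t,0)\xi+\int_0^tA(t,s)R(y(s),s)\,ds .
\]
As long as $\|y\|\le1$, the function $\|y\|$ is a subsolution of \eqref{vol} for the parameter $\theta\eps$. By \eqref{scale}, we then have $\|y\|\le\theta\varrho_\eps\le\theta<1$. So this bound holds on all of $[0,T]$.

By \eqref{adj}, $\frac{d}{dt}(\psi_Ty)=\lambda_Ta_0y+\psi_TR(y,t)$. Since $\psi_T(T)=0$, it follows that
\begin{align*}
\lambda_T\Phi_T(\xi)&=\int_0^T\lambda_T\big(a_0y+R_0(y,t)\big)dt\\
&=-\psi_T(0)\xi+\int_0^T\big(\lambda_TR_0(y,t)-\psi_TR(y,t)\big)dt .
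\end{align*}
By \eqref{weights}, the last integral is at most $\theta^2\int_0^T\mu\varrho_\eps^2\,dt\le\|\xi\|^2/\eps$. Letting $\eps\uparrow\Theta(T)$ gives \eqref{upper}.

\subsection{Step 2: The maximum condition}

Write $\psi_n,\lambda_n,\Theta_n$ for the values at $T=\tau_n$, and put $r_n=\lambda_nr(\tau_n)$. After passing to a subsequence, $(\psi_n,\lambda_n)$ converges to the given limit point $(\psi^*,\lambda^*)$. This pair is nonzero and solves \eqref{adj}. Since $r_n/\Theta_n\to0$, there are $\eps_n>0$ with
\begin{equation}\label{window}
r_n/\eps_n\to0,\qquad\eps_n/\Theta_n\to0 .
\end{equation}
In particular, $\eps_n\to0$.

Let $v$ be an admissible control. Put
\[
\Delta f(s)=f(x^*(s),v(s),s)-f(x^*(s),u^*(s),s),
\]
and define $\Delta f_0$ in the same way. Fix a Lebesgue point $t>0$ of both functions. Let $u_n=v$ on $[t-\eps_n,t]$ and $u_n=u^*$ elsewhere. The usual needle expansions are
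\begin{align*}
x(b^*,u_n;t)&=x^*(t)+\eps_n\Delta f(t)+o(\eps_n),\\
J(b^*,u_n;t)&=J(b^*,u^*;t)+\eps_n\Delta f_0(t)+o(\eps_n).
\end{align*}
Run the system backwards from $x(b^*,u_n;t)$ with the control $u^*$, and let $b^*+\xi_n$ be the state reached at time $0$. The flow of $u^*$ is a $C^1$ diffeomorphism, so
\[
\xi_n=\eps_nA(0,t)\Delta f(t)+o(\eps_n),\qquad\Phi_t(\xi_n)=I(t)\xi_n+o(\eps_n).
\]
The trajectories $x(b^*,u_n;\cdot)$ and $x(b^*+\xi_n,u^*;\cdot)$ coincide after time $t$. For $\tau_n\ge t$, therefore,
\begin{align*}
-r(\tau_n)&\le J(b^*,u_n;\tau_n)-J(b^*,u^*;\tau_n)\\
&=\eps_n\Delta f_0(t)+\Phi_{\tau_n}(\xi_n)-I(t)\xi_n+o(\eps_n).
\end{align*}
The term $o(\eps_n)$ comes only from the fixed interval $[0,t]$. Multiply by $\lambda_n\le1$ and apply \eqref{upper}, which is possible for large $n$ by \eqref{window}. Since $(\psi_n(0)+\lambda_nI(t))A(0,t)=\psi_n(t)$, we obtain
\begin{equation}\label{needle}
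\psi_n(t)\Delta f(t)-\lambda_n\Delta f_0(t)\le\frac{r_n}{\eps_n}+O\Big(\frac{\eps_n}{\Theta_n}\Big)+o(1).
\end{equation}
By \eqref{window}, $\psi^*(t)\Delta f(t)-\lambda^*\Delta f_0(t)\le0$.

By Castaing's theorem \cite[Ch.~14]{RW}, there are countably many measurable selections of $U$ whose values are dense in $U(t)$ for almost all $t$. For each selection and each integer $j$, replace the selection by $u^*$ wherever its norm exceeds $j$. This gives a countable family of admissible controls with the same density property. Applying the last inequality to this family and using continuity in $u$, we get \eqref{max}.

\subsection{Step 3: The condition at the left end}

Let $b_n$ minimize
\[
F_n(b)=\lambda_n\big(l(b)-l(b^*)\big)-\psi_n(0)(b-b^*)+\frac{2\|b-b^*\|^2}{\Theta_n}
\]
over all $b\in\cC$ with $\|b-b^*\|\le\Theta_n/2$. The process $(b_n,u^*)$ is admissible. So \eqref{upper} and the definition of regret give
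\[
0=F_n(b^*)\ge F_n(b_n)\ge-r_n+\frac{\|b_n-b^*\|^2}{\Theta_n}.
\]
Hence $\|b_n-b^*\|/\Theta_n\le\sqrt{r_n/\Theta_n}\to0$. For large $n$, the point $b_n$ is thus a local minimizer of the locally Lipschitz function $F_n$ on $\cC$. Such a point satisfies $0\in\partial_LF_n(b_n)+N_L^\cC(b_n)$ \cite[Theorem~8.15]{RW}, that is,
\[
\psi_n(0)-\frac{4(b_n-b^*)^\top}{\Theta_n}\in\lambda_n\partial_Ll(b_n)+N_L^\cC(b_n).
\]
Both $\partial_Ll$ and $N_L^\cC$ have closed graphs, and $\partial_Ll$ is locally bounded. Passing to the limit gives \eqref{left}. The last statement of the theorem follows because $\lambda_T\le1$. \qed

\section{Proof of Theorem~\ref{sharp}}\label{pf2}

We use the following lemma, which is proved in Appendix~A.

\begin{lemma}\label{track}
Put $N=2m^2$ and $c=m^{-5/2}22^{-m}$. Let $\eps>0$, and let $B:[t_0,t_1]\to\R^{m\times m}$ be bounded and measurable. Then there is a measurable $V:[t_0,t_1]\to\R^{m\times N}$ with $|V|\le1$ such that
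\[
\eps\|P\|+\Big|P\int_{t_0}^tB(s)V(s)\,ds\Big|\ge c\int_{t_0}^t\|PB(s)\|\,ds
\]
for all $t\in[t_0,t_1]$ and all $P\in\R^{m\times m}$.
\end{lemma}

\subsection{Step 1: A forcing term for each scale}

Put $\delta=c/12$ and $\theta=\delta/(4\sqrt m)$. By \eqref{scale}, $\varrho_\eps=O(\eps)$ on $[0,2]$ as $\eps\to0$. So there is $\eps_0>0$ such that every $\eps\le\eps_0$ is safe up to time $2$ and satisfies
\begin{equation}\label{start}
\int_0^1\big(\|A(0,s)\|\nu(s)+2\mu(s)\big)\varrho_\eps(s)^2\,ds\le\eps .
\end{equation}
For $n\ge0$, let $\eps_n=\theta^n\eps_0$ and $\varrho_n=\varrho_{\eps_n}$.

Since $\Theta\to0$, the times up to which $\eps_n$ is safe form a bounded interval. It is closed, because a bounded solution of \eqref{vol} can be continued. Denote it by $[0,T_n]$. Then $2\le T_0\le T_1\le\cdots$, and $T_n\to\infty$ because $\Theta$ is positive. By the maximality of $T_n$,
\begin{equation}\label{alt}
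\varrho_n(T_n)=1\qquad\text{or}\qquad\int_0^{T_n}\mu\varrho_n^2\,dt=\eps_n .
\end{equation}
By \eqref{scale}, on $[0,T_n]$ we have
\begin{equation}\label{geom}
\varrho_j\le\theta^{j-n}\varrho_n\quad(j\ge n),\qquad\sum_{j\ge n}\varrho_j^2\le2\varrho_n^2 .
\end{equation}

Apply Lemma~\ref{track} on $[1,T_n]$ with $\eps=\eps_n$ and $B(s)=\nu(s)\varrho_n(s)^2A(0,s)$. With the resulting $V_n$, put
\[
g_n=\nu\varrho_n^2V_n,\qquad Z_n(t)=\int_1^tA(t,s)g_n(s)\,ds .
\]
Let $t\in[1,T_n]$. Since $K(t,s)\le K(t,0)\|A(0,s)\|$, inequality \eqref{start} shows that the part of the integral in \eqref{vol} over $[0,1]$ is at most $\eps_nK(t,0)$. By the lemma with $P=A(t,0)$, the part over $[1,t]$ is at most $c^{-1}(\eps_nK(t,0)+|Z_n(t)|)$. As $c\le1$ and $4\delta=c/3$, it follows that
\begin{equation}\label{low}
\eps_nK(t,0)+|Z_n(t)|\ge4\delta\varrho_n(t),\qquad1\le t\le T_n .
\end{equation}

\subsection{Step 2: The dynamics}

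Fix a smooth function $\sigma:\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $z=(X,Y_0,Y_1)$, where $X\in\R^{m\times m}$ and $Y_0,Y_1\in\R^{m\times N}$. We regard $z$ as a matrix with $4m^2+m$ columns, equipped with the Frobenius norm. Define
\[
Q_n(z,t)=\sigma\Big(\frac{|z|}{\delta\varrho_n(t)}\Big)g_n(t)\quad\text{for }1\le t\le T_n,
\]
and put $Q_n=0$ at all other times. Consider the control system
\begin{equation}\label{sys}
\begin{split}
\dot X&=a(t)X+u\,1_{[0,1]}(t)A(t,0),\qquad u\in[0,\eps_0],\\
\dot Y_i&=a(t)Y_i+\sum_{n\equiv i\ (\mathrm{mod}\ 2)}Q_n(z,t),\qquad i=0,1,
\end{split}
\end{equation}
with $z(0)=0$. Adjacent scales act on different blocks, so they cannot cancel each other.

Let $Q(z,t)$ be the whole nonlinear part of \eqref{sys}. If $n$ is the least index with $Q_n(z,t)\ne0$, then $t\le T_n$ and $|z|>\delta\varrho_n(t)/2$. So \eqref{geom} gives
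\begin{equation}\label{quad}
|Q(z,t)|\le2\nu(t)\varrho_n(t)^2\le L\nu(t)|z|^2,\qquad L=8/\delta^2 .
\end{equation}
The first inequality also shows that $|Q|\le2\nu$.

Each $Q_n$ is smooth in $z$. Its derivatives are supported in the shell $\delta\varrho_n/2\le|z|\le\delta\varrho_n$. The first derivative is $O(\nu\varrho_n)$ and the second is $O(\nu)$, with constants independent of $n$ and $t$. For fixed $t$ the shells are disjoint, by \eqref{geom}. Hence $Q(\cdot,t)$ is $C^1$, and its derivative is Lipschitz with constant $O(\nu(t))$. So the system satisfies our standing assumptions.

\subsection{Step 3: Every deviation keeps pace with its majorant}

Take any admissible control and put $\eps=\int_0^1u\,dt$. Then $X(t)=\eps A(t,0)$ for $t\ge1$, and $Y_i(1)=0$. If $\eps=0$, then $z\equiv0$. Otherwise $\eps_n\le\eps\le\eps_{n-1}$ for some $n\ge1$, and we claim that
\begin{equation}\label{pace}
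|z(t)|>\delta\varrho_n(t),\qquad1\le t\le T_n .
\end{equation}

First we show that the terms $Q_j$ with $j\le n-2$ vanish along $z$. Let $\tilde z$ solve \eqref{sys} with these terms deleted. For $1\le t\le T_{n-1}$, by \eqref{geom} and \eqref{vol},
\[
|\tilde z(t)|\le\sqrt m\,\eps_{n-1}K(t,0)+2\int_1^tK(t,s)\nu\varrho_{n-1}^2\,ds\le2\sqrt m\,\varrho_{n-1}(t).
\]
For $j\le n-2$ and $t\le T_j$, the right-hand side is at most $2\sqrt m\,\theta\varrho_j(t)=\delta\varrho_j(t)/2$. So the deleted terms vanish along $\tilde z$, and $z=\tilde z$ by uniqueness.

Now let $i\equiv n\pmod2$. The block $Y_i$ is driven only by $Q_n,Q_{n+2},\dots$. Suppose that $t\in[1,T_n]$ and that \eqref{pace} holds on $[1,t)$. Then $Q_n=g_n$ along $z$ on this interval, and so
\[
|Y_i(t)-Z_n(t)|\le\int_1^tK(t,s)\nu\sum_{j\ge n+2}\varrho_j^2\,ds\le2\theta^4\varrho_n(t)\le\delta\varrho_n(t).
\]
Also $|X(t)|\ge\eps_nK(t,0)$. By \eqref{low},
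\[
2|z(t)|\ge|X(t)|+|Y_i(t)|\ge3\delta\varrho_n(t).
\]
Thus \eqref{pace} holds at $t$ as well. This covers the case $t=1$. By continuity, there is no first time at which \eqref{pace} fails, and the claim is proved.

\subsection{Step 4: The cost and the regret}

Take $x=Lz$ as the state and $u^*\equiv0$ as the control, so that $x^*\equiv0$. By \eqref{quad}, the linearization is $\dot x=a(t)x$, and $|R(y,t)|\le\nu(t)|y|^2$. Left multiplication by $A(t,s)$ has operator norm $K(t,s)$ for the Frobenius norm. Since $L\delta\ge4$, inequality \eqref{pace} gives
\begin{equation}\label{pace2}
|x(t)|\ge4\varrho_n(t),\qquad1\le t\le T_n .
\end{equation}

For each $n$ with $\varrho_n(T_n)=1$, choose $\eta_n\in(0,1]$ such that $\varrho_n\ge1/2$ on $[T_n-\eta_n,T_n]$. Let $M$ be the sum of the functions $\eta_n^{-1}1_{[T_n-\eta_n,T_n]}$ over these $n$. It is locally bounded, because $T_n\to\infty$. Put $l\equiv0$ and
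\[
f_0(x,u,t)=\kappa\Big(-\theta u\,1_{[0,1]}(t)+\mu(t)|x|^2+M(t)\max\{|x|-1,0\}^2\Big).
\]
Then $a_0\equiv0$, $\psi_T\equiv0$ and $\lambda_T=1$. On the unit ball, $R_0(y,t)=\kappa\mu(t)|y|^2$. This proves a). For the pair $(\psi^*,\lambda^*)=(0,1)$ and $t\le1$, the Hamiltonian along $x^*$ equals $\kappa\theta u$, which is not maximal at $u=0$. This proves c).

To prove b), take a control with $\eps_n\le\eps\le\eps_{n-1}$ as in Step~3. The first term of $f_0$ contributes at least $-\kappa\theta\eps\ge-\kappa\eps_n$ to the payoff, and the other terms are nonnegative.

If $T<T_n$, then $\eps_n$ is safe up to $T$. Hence $J(0,u;T)\ge-\kappa\eps_n\ge-\kappa\Theta(T)$.

If $T\ge T_n$, we use \eqref{alt} and \eqref{pace2}. In the first case of \eqref{alt}, $|x|\ge2$ on $[T_n-\eta_n,T_n]$, so the third term of $f_0$ contributes at least $\kappa\ge\kappa\eps_n$. In the second case, \eqref{start} gives $\int_1^{T_n}\mu\varrho_n^2\,dt\ge\eps_n/2$, so the second term contributes at least $8\kappa\eps_n$. In both cases $J(0,u;T)\ge0$.

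Since $J(0,u^*;T)=0$, we conclude that $r(T)\le\kappa\Theta(T)$ for all $T$. \qed

\begin{remark}\label{copies}
Theorem~\ref{sharp} would be false with a single copy of the linearization. Let $m=2$ and $\nu=\mu=0$, and let $p_j$ be a dense sequence of unit covectors. On $[j-1,j]$, put $A(t,0)=\mathrm{Id}+j!\sin^2(\pi t)\,p_j^\top p_j$. Then $\Theta(j)=1/(1+j!)$ and
\[
\max_{t\le j}\|A(t,0)\xi\|\le\big(1+(j-1)!\big)\|\xi\|+j!\,|p_j\xi| .
\]
Suppose that $I(T)$ converges and $r\le C\Theta$. In Step~2 of Section~\ref{pf1}, put $e=A(0,t)\Delta f(t)$. Use horizons $j\to\infty$ with $p_je\to0$, and needles of width $\Lambda\Theta(j)$ for a fixed $\Lambda$. The displayed bound then tends to zero for the backtracked points. So the trajectories stay in the tube, and \eqref{upper} holds without its quadratic term. Now \eqref{needle} gives $\psi^*\Delta f-\lambda^*\Delta f_0\le C/\Lambda$, and $\Lambda$ is arbitrary. For this linearization, regret $O(\Theta)$ already implies \eqref{max}.
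\end{remark}

\section{Proofs of propositions}\label{pf3}

\begin{proof}[Proof of Proposition~\ref{D}]
Let $\eps=1/(4D(T))$ and $\bar\varrho(t)=2\eps\bar K(t,0)$. For $t\le T$,
\[
\eps K(t,0)+\int_0^tK(t,s)\nu\bar\varrho^2\,ds\le\big(\eps+4\eps^2D(T)\big)\bar K(t,0)=\bar\varrho(t).
\]
So $\varrho_\eps\le\bar\varrho\le1$ on $[0,T]$. Also $\int_0^T\mu\bar\varrho^2dt\le4\eps^2D(T)=\eps$. Hence $\eps$ is safe up to $T$.

In the other direction, $\varrho_\eps(t)\ge\eps K(t,0)$. Therefore, in any dimension,
\begin{equation}\label{easy}
\Theta(T)\max_{t\le T}K(t,0)\le1,\qquad\Theta(T)\int_0^T\mu(t)K(t,0)^2\,dt\le1 .
\end{equation}
If $m=1$, then $K(t,s)=K(t,0)/K(s,0)$, and
\[
\varrho_\eps(t)=\frac{\eps K(t,0)}{1-\eps\int_0^t\nu(s)K(s,0)\,ds}.
\]
The middle term of $D$ equals $\int_0^T\nu(s)K(s,0)\,ds$, so it too is at most $1/\Theta(T)$. Thus $D\le3/\Theta$.
\end{proof}

We need the following standard blow-up estimate.

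\begin{lemma}\label{blow}
Let $\alpha>0$, and let a continuous function $z$ on $[T/2,T]$ satisfy
$z(t)\ge\alpha\int_{T/2}^t(t-s)^{k-1}z(s)^2\,ds$. Then $\min z\le(k/\alpha)(8/T)^k$.
\end{lemma}

\begin{proof}
For $j\ge1$, let $z_j\ge0$ be the minimum of $z$ on $[T-2^{-j}T,T]$. Then $z_{j+1}\ge(\alpha/k)(2^{-j-1}T)^kz_j^2$. So the numbers $q_j=(\alpha/k)(2^{-j-2}T)^kz_j$ satisfy $q_{j+1}\ge q_j^2$. They tend to zero, because $z$ is bounded. Hence $q_1<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{table}]
Put $G(t)=(1+t)^{k-1}e^{\chi t}$, and apply Proposition~\ref{D} with $\bar K(t,s)=CG(t-s)$.

If $\chi\le0$, then $G(t-s)/G(t)\le e^{-\chi s}$. So the last two terms of $D$ are at most a constant times $\int_0^T(1+s)^{2k-2}e^{\chi s}ds$. Hence $D=O(1)$ for $\chi<0$, and $D=O(T^{2k-1})$ for $\chi=0$.

If $\chi>0$, then $G(s)\le G(t)e^{-\chi(t-s)}$, so the first two terms of $D$ are $O(G(T))$. For $\chi<\rho$, the third term is $O(G(T))$ as well, because $e^{-\rho t}G(t)$ is integrable. For $\chi\ge\rho$, we have $\int_0^Te^{-\rho t}G^2dt\asymp e^{-\rho T}G(T)^2\ge G(T)$. This proves all the lower bounds for $\Theta$.

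For $\chi\ne0$, the upper bounds follow from \eqref{easy}. Let $\chi=0$, and let $\eps$ be safe up to $T$. On $[T/2,T]$, the function $\varrho_\eps$ is at least a constant times $\eps T^{k-1}$. It also satisfies the hypothesis of Lemma~\ref{blow}, with $\alpha$ independent of $T$ and $\eps$. Hence $\eps=O(T^{1-2k})$.
\end{proof}

\appendix
\section*{Appendix A: tracking a reachable set}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}

Lemma~\ref{track} is a statement about inner ellipsoidal approximation of the reachable sets of $\dot z=B(t)v$, $\|v\|\le1$. Approximations that are tight in one prescribed direction are well known \cite{KV}. We need a single approximation that is tight up to a constant in all directions and at all times.

For a covector $p$ and an interval $S\subset[t_0,t_1]$, put
\[
h_S(p)=\int_S\|pB(s)\|\,ds,\qquad h_t(p)=\eps\|p\|+h_{[t_0,t]}(p).
\]
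The norms $h_t$ may grow on very different time scales in different directions. The next lemma shows that $m$ time scales are enough.

\begin{lemma}\label{epochs}
There are finite families $\cF_1,\dots,\cF_m$, each consisting of closed subintervals of $[t_0,t_1]$ with disjoint interiors, with the following property. Put
\[
\gamma^k_t(p)=\max\Big(\{\eps\|p\|\}\cup\big\{h_S(p):S\in\cF_1\cup\dots\cup\cF_k,\ S\subset[t_0,t]\big\}\Big).
\]
Then $\gamma_t^m(p)\ge22^{-m}h_t(p)$ for all $t$ and $p$.
\end{lemma}

\begin{proof}
Put $c_k=22^{-k}$. We construct the families one by one, so that for every $t$ there is a $k$-dimensional subspace of covectors on which $\gamma^k_t\ge c_kh_t$. For $k=0$ this is trivial, and for $k=m$ it is the assertion.

Suppose that $\cF_1,\dots,\cF_k$ have been constructed, with $k<m$. Put $s_0=t_0$. Given $s_i$, let $s_{i+1}$ be the least $t\in[s_i,t_1]$ for which some $p\ne0$ satisfies
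\begin{equation}\label{stop}
\gamma^k_t(p)\le\frac{c_k}4h_t(p),\qquad h_{[s_i,t]}(p)\ge\frac12h_t(p).
\end{equation}
We stop if there is no such $t$. Otherwise the least one exists, because $t\mapsto\gamma_t^k$ is a right-continuous step function and the unit sphere is compact. The second inequality forces $\int_{s_i}^{s_{i+1}}\|B\|\,ds\ge\eps/2$. So the procedure ends after finitely many steps. Let $\cF_{k+1}$ consist of the intervals $[s_i,s_{i+1}]$.

We first show that for each $s_i$ there is a $(k+1)$-dimensional subspace $E_i$ with
\begin{equation}\label{node}
h_{s_i}\le\frac{11}{c_k}\gamma^{k+1}_{s_i}\quad\text{on }E_i .
\end{equation}
For $i=0$, any subspace of this dimension works. For $t=s_{i+1}$, take $p$ from \eqref{stop}, normalized by $h_t(p)=1$. Take also a $k$-dimensional subspace $E$ on which $\gamma^k_t\ge c_kh_t$. Then $p\notin E$, and we put $E_{i+1}=E+\R p$. Let $q=e+\alpha p$ with $e\in E$, and write $\Gamma=\gamma^{k+1}_t(q)/c_k$. The triangle inequalities for the seminorms $\gamma^k_t$ and $h_{[s_i,t]}$ give
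\[
\Gamma\ge h_t(e)-\frac{|\alpha|}4,\qquad\Gamma\ge\frac{|\alpha|}2-h_t(e).
\]
Hence $|\alpha|\le8\Gamma$ and $h_t(e)\le3\Gamma$. So $h_t(q)\le11\Gamma$, which is \eqref{node}.

Now take any $t$, and let $s_i$ be the last node with $s_i\le t$. Every nonzero $q\in E_i$ violates one of the inequalities \eqref{stop}. If it violates the first, then $\gamma^{k+1}_t(q)>c_kh_t(q)/4$. If it violates the second, then \eqref{node} gives
\[
h_t(q)<2h_{s_i}(q)\le\frac{22}{c_k}\gamma^{k+1}_t(q).
\]
In both cases $\gamma^{k+1}_t(q)\ge c_{k+1}h_t(q)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{track}]
First consider a single interval $S$. The set
\[
\Big\{\int_SB(s)v(s)\,ds:\ v\text{ measurable},\ \|v\|\le1\Big\}
\]
is compact and has support function $h_S$. Choose in it a basis $w_1,\dots,w_d$ of its linear span that has maximal volume (an Auerbach basis). By Cramer's rule, every point of the set has coordinates in $[-1,1]$ in this basis. Hence $h_S(p)\le\sum_j|pw_j|$. Let $V_S(s)$ be the $m\times m$ matrix whose columns are controls that generate $w_1,\dots,w_d$, completed by zero columns. Then
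\begin{equation}\label{one}
|V_S|\le\sqrt m,\qquad h_S(p)\le\sqrt m\,\Big\|p\int_SBV_S\,ds\Big\| .
\end{equation}

Next fix a family $\cF_k$ from Lemma~\ref{epochs}. We define $V^k(s)\in\R^{m\times2m}$ from left to right, and write $W^k(t)=\int_{t_0}^tBV^kds$. Outside the intervals of $\cF_k$, put $V^k=0$. On $S=[s',s'']\in\cF_k$, put $V^k=V_SO_S$. Here $O_S\in\R^{m\times2m}$ has orthonormal rows that are orthogonal to all $m$ rows of $W^k(s')$. For $t\in S$, orthogonality gives
\[
\|pW^k(t)\|^2=\|pW^k(s')\|^2+\Big\|p\int_{s'}^tBV_S\,ds\Big\|^2 .
\]
So what is gained on a completed interval is never lost later. By \eqref{one}, $h_S(p)\le\sqrt m\,\|pW^k(t)\|$ for all $S\in\cF_k$ with $S\subset[t_0,t]$.

Finally, put $V=m^{-1}(V^1,\dots,V^m)$ and $W(t)=\int_{t_0}^tBV\,ds$. Then $|V|\le1$, and Lemma~\ref{epochs} gives
\[
h_t(p)\le22^mm^{3/2}\big(\eps\|p\|+\|pW(t)\|\big).
\]
Sum this over the rows $p_1,\dots,p_m$ of $P$. Since $\|PB\|\le\sum_i\|p_iB\|$, $\|p_i\|\le\|P\|$ and $\|p_iW\|\le|PW|$, the lemma follows.
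\end{proof}

\section*{Appendix B: computations for the examples}

\emph{Example~\ref{ex1}.} We show that $r(T)=O(1/T)$. Every admissible trajectory is nondecreasing and stays in $[-1,\infty)$. On this half-line, $x^5-5x\ge-4$ and $x^5-5x\ge-5\max\{x,0\}$.

Suppose that $x(T/2)\le1$. On $[0,T/2]$ we have $\dot x\ge x^2/2$ wherever $x>0$. Hence $x\le8/T$ on $[0,T/4]$, and
\[
J(b,u;T)\ge-20/T-2e^{-T/2}.
\]
Suppose that $x(T/2)>1$. Then $x(t)\ge\frac12e^{t-T/2}$ for $t\ge T/2$. For large $T$, the interval $[T-1,T]$ contributes at least a positive constant times $e^{T/2}$ to the payoff. The rest contributes at least $-2$, so $J(b,u;T)>0$. Since $J(0,u^*;T)=0$, the estimate follows.

\medskip
\emph{Example~\ref{ex2}.} For any admissible control,
\[
z(t)=\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\big(\omega(z(s))+u(s)\big)ds .
\]
So $z$ is nonnegative and nondecreasing. Below, the constants $C_i$ depend only on $k$ and $\beta$.

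Suppose that $z(\vartheta)\le1$. Then $\omega(z)\ge z^2/2$ on $[0,\vartheta]$, and Lemma~\ref{blow} gives
\[
\frac{(\vartheta/4)^{k-1}}{(k-1)!}\int_0^{\vartheta/4}u\,dt\le z(\vartheta/2)\le C_1\vartheta^{-k}.
\]
Since also $u\le1$, we get $\int_0^{\vartheta/4}u\,dt\le C_2(1+\vartheta)^{1-2k}$. If $z$ never reaches $1$, it follows that $u=0$ a.e. Otherwise choose $\vartheta$ with $z(\vartheta)=1$. Since $1<\beta\le2k$,
\[
\int_0^\infty\frac{u\,dt}{(1+t)^\beta}\le C_2(1+\vartheta)^{1-2k}+\int_{\vartheta/4}^\infty\frac{dt}{(1+t)^\beta}\le C_3(1+\vartheta)^{1-\beta}.
\]
On the other hand, $\omega(z)\ge1/2$ after time $\vartheta$, so
\[
\int_0^\infty\frac{\omega(z)\,dt}{(1+t)^\beta}\ge\frac{(1+\vartheta)^{1-\beta}}{2(\beta-1)} .
\]
For $2(\beta-1)C_3\kappa\le1$, every payoff is therefore nonnegative, and $u^*\equiv0$ is optimal.

\medskip
\emph{Example~\ref{ex3}.} Integration by parts gives
\[
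J(0,u;T)=\int_0^Te^{-2t}\big(x^5+\varphi(x)\big)dt-e^{-2T}x(T).
\]
This is negative if $u=1$ on a short final interval and $u=0$ before it. So $r(T)>0$ for all $T>0$. Since $x\ge0$ and $\dot x\le x+1$, we have $x(t)+1\ge(x(T)+1)/e$ on $[T-1,T]$. Hence
\[
e^{2T}J(0,u;T)\ge\int_{T-1}^Tx^5\,dt-x(T)\ge-C\qquad(T\ge1).
\]

Finally, $\Phi_T\ge0$ on $[0,\infty)$, and $\Phi_T(\eta)\to\infty$ for each $\eta>0$. So the gradients are not uniformly bounded near zero. For large $T$, let $\eta'\in(0,\eta)$ be the first point where $\Phi_T=3\eta$. The mean value theorem gives $\xi\in(0,\eta')$ with $0\le\Phi_T(\xi)\le3\eta$ and $\Phi_T'(\xi)\ge3$. But $\Phi_T'(0)\to1$. Thus $\Phi_T'(\xi)$ has no limit as $T\to\infty$, $\xi\to0$ and $\Phi_T(\xi)\to0$.

\end{document}
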